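# The optimal modulus in the subdifferential characterization of φ-regular functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a lower semicontinuous function on an Asplund space, and suppose that an $f$-attentive localization of its Fréchet subdifferential is submonotone with a nondecreasing modulus $\omega$. We prove that the subgradient inequality holds on a smaller localization with error $(1+\varepsilon)\int_0^{\|y-x\|}\omega_*$, where $\omega_*$ is the largest subadditive minorant of $\omega$. Apart from the factor $1+\varepsilon$, this error is optimal for every $\omega$. The result sharpens the characterization of φ-regular functions due to Ngai & Théra (2007) and determines all inclusions between their classes. In particular, a φ-regular function is prox-regular as soon as $\liminf_{t\downarrow0}\varphi(t)/t^2$ is finite, and the error disappears when this lower limit is zero. At a Fréchet subgradient, the theorem also holds in every Banach space for the Clarke subdifferential.

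**Keywords:** φ-regularity, submonotonicity, prox-regularity, variational convexity, subadditive modulus, mountain pass, Moreau envelope.

## 1. Introduction and preliminaries

Convexity of a lower semicontinuous function can be recognized from the monotonicity of its subdifferential. Poliquin & Rockafellar (1996) found a localized form of this principle in $\mathbb R^n$: at a proximal subgradient, prox-regularity amounts to hypomonotonicity of a small piece of the subdifferential graph. Bernard & Thibault (2004, 2005) carried this result over to infinite dimensions. Ngai & Théra (2007, Theorem 4) then replaced the square by a general convex gauge $\varphi$. In an Asplund space, they showed that φ-regularity is equivalent to φ-submonotonicity of a localization together with a subgradient inequality at the reference point.

Later work has concentrated on the quadratic scale. Rockafellar (2019) introduced variational convexity, which corresponds to a subgradient inequality without error. In $\mathbb R^n$ and at a Fréchet subgradient, he also obtained the characterization with matching quadratic constants (see Gfrerer, 2024, Theorem 2.7). Khanh, Khoa, Mordukhovich & Phat (2023) characterized variational convexity in Banach spaces under geometric assumptions, and Phat & Rockafellar (2026) related it to ordinary convexity. Errors of order $t^q$, $q\ge2$, appear in Kabgani & Ahookhosh (2025).

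In the characterizations just recalled, the error in the conclusion has the same order as the error in the hypothesis. Our aim is to find the smallest error that the hypothesis implies. Suppose that
$$\langle x^*-y^*,x-y\rangle\ge-\|x-y\|\,\omega(\|x-y\|)$$
on a localization around a Fréchet subgradient, where $\omega$ is nondecreasing and $\omega(0+)=0$. We show that $\omega$ can be replaced by its largest subadditive minorant $\omega_*$, at the cost of a factor $1+\varepsilon$ in the subgradient inequality, and that nothing better is true.

The gain can be large. A quadratic bound on $t\omega(t)$ along one sequence of scales, however sparse, already gives prox-regularity. A bound $o(t^2)$ along one sequence gives the inequality of variational convexity. No smoothness or rotundity of the norm and no integrability condition on $\omega$ is needed.

For inequalities valid on a whole convex set, improvements of this kind are classical and come from subdividing segments; see Rolewicz (1979), and Duda & Zajíček (2009) and Zajíček (2018) for general moduli. That argument does not apply to a localization. Its domain may contain no segment, and a point chosen near a segment may have only subgradients lying outside the localization. We use a mountain pass argument to find intermediate points whose subgradients move by amounts that are summable over all scales.

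The rest of this section fixes the tools. Section 2 integrates the submonotonicity inequality and reduces the problem to Lipschitz functions. Section 3 contains the main theorem and the comparison of the classes of φ-regular functions. Section 4 determines the gauges $\varphi$ for which φ-regularity ensures smooth Moreau envelopes in Hilbert spaces.

Throughout, $X\ne\{0\}$ is a real Banach space and $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous. We write $B(x,r)$ and $B[x,r]$ for open and closed balls, and $t_+=\max\{t,0\}$. The Fréchet subdifferential $\partial^Ff(x)$ at $x\in\operatorname{dom}f$ consists of those $x^*$ with
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-o(\|y-x\|).$$

For a Lipschitz function $g$, we denote Clarke's directional derivative and subdifferential by $g^\circ$ and $\partial^Cg$. The function $g^\circ$ is upper semicontinuous, $g^\circ(x;\cdot)$ is the support function of the weak\* compact convex set $\partial^Cg(x)$, and $\partial^C(g_1+g_2)\subset\partial^Cg_1+\partial^Cg_2$ (Clarke, 1983). For a convex function $k$, $\partial k$ is the subdifferential of convex analysis.

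We call a mapping $\partial f:\operatorname{dom}f\rightrightarrows X^*$ *admissible* if it has the following two properties.

* **(S1)** $\partial^Ff(x)\subset\partial f(x)$ for all $x\in\operatorname{dom}f$.
* **(S2)** Let $k$ be convex and Lipschitz, let $z\in\operatorname{dom}f$ be a local minimizer of $f+k$, and let $\varepsilon>0$. Then there are $u,w\in B(z,\varepsilon)$, $u^*\in\partial f(u)$ and $w^*\in\partial k(w)$ with $|f(u)-f(z)|<\varepsilon$ and $\|u^*+w^*\|<\varepsilon$.

In an Asplund space, the Fréchet and limiting subdifferentials are admissible by the fuzzy sum rule of Fabian (1989). The Clarke subdifferential is admissible in every Banach space (Clarke, 1983, Section 2.9). Admissibility is preserved by translations, by multiplication by positive numbers and by addition of continuous affine functions. From now on, $\partial f$ is admissible.

**Proposition 1** *Let $k$ be convex and $L$-Lipschitz, and let $D$ be a closed ball on which $\inf(f+k)$ is finite. Suppose that some minimizing sequence stays in a smaller concentric ball. Then there are a minimizing sequence $(z_n)$, elements $z_n^*\in\partial f(z_n)$ and numbers $\varepsilon_n\to0$ such that $\|z_n^*\|\le L+\varepsilon_n$ and*
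$$k(u)\ge k(z_n)-\langle z_n^*,u-z_n\rangle-\varepsilon_n(1+\|u-z_n\|)\qquad(u\in X).\tag{1}$$

*Proof.* The principle of Ekeland (1974) gives a minimizing sequence $(y_n)$ in the interior of $D$ and numbers $\alpha_n\to0$ such that $y_n$ minimizes $f+k+\alpha_n\|\cdot-y_n\|$ on $D$. By (S2), we obtain a minimizing sequence $(z_n)$, points $w_n$, and elements $z_n^*\in\partial f(z_n)$, $w_n^*\in\partial k(w_n)$ with $\|z_n-w_n\|\to0$ and $\|z_n^*+w_n^*\|\to0$. It remains to note that $\|w_n^*\|\le L$ and
$$k(u)\ge k(z_n)+\langle w_n^*,u-z_n\rangle-2L\|z_n-w_n\|.\qquad\blacksquare$$

We call $(z_n,z_n^*)$ a *stationary sequence* for $f+k$ on $D$. When $k=\lambda\|\cdot-m\|$, the choice $u=m$ in (1) gives
$$\langle z_n^*,m-z_n\rangle\ge\lambda\|z_n-m\|-o(1).\tag{2}$$

## 2. φ-regular functions and their Lipschitz envelopes

Fix $\bar x\in\operatorname{dom}f$ and $\bar x^*\in\partial^Ff(\bar x)$. We identify the *$f$-attentive $\delta$-localization* of $\partial f$ with its graph
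$$T_\delta=\{(x,x^*):\ x^*\in\partial f(x),\ \|x-\bar x\|<\delta,\ |f(x)-f(\bar x)|<\delta,\ \|x^*-\bar x^*\|<\delta\}.$$
Let $\mathcal C$ be the class of strictly increasing convex $C^1$ functions $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=\varphi'(0)=0$. The next definition is that of Ngai & Théra (2007), who take $\partial f=\partial^Ff$.

**Definition 1** *Let $\varphi\in\mathcal C$. We call $f$ φ-regular at $\bar x$ with respect to $\bar x^*$ if, for some $c,\delta>0$,*
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\varphi(c\|y-x\|)\qquad\big((x,x^*)\in T_\delta,\ y\in B(\bar x,\delta)\big).$$
*We call $T_\delta$ φ-submonotone if, for some $c>0$, all its pairs satisfy $\langle x^*-y^*,x-y\rangle\ge-\varphi(c\|x-y\|)$.*

To keep track of constants, we use a more precise notion.

**Definition 2** *A modulus is a nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=\omega(0+)=0$. A set $T\subset X\times X^*$ is submonotone with modulus $\omega$ if*
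$$\langle x^*-y^*,x-y\rangle\ge-\|x-y\|\,\omega(\|x-y\|)\qquad\big((x,x^*),(y,y^*)\in T\big).$$

To a modulus $\omega$ we associate
$$\omega_*(t)=\inf\Big\{\sum_{i=1}^n\omega(t_i):\ n\ge1,\ t_i\ge0,\ \sum_{i=1}^nt_i=t\Big\},\qquad \Omega(t)=\int_0^t\omega,\qquad\Omega_*(t)=\int_0^t\omega_*.$$
The function $\omega_*$ is a modulus and is the largest subadditive minorant of $\omega$. It is continuous, because $|\omega_*(s)-\omega_*(t)|\le\omega(|s-t|)$. For all $s,t>0$,
$$t\inf_{0<u\le t}\frac{\omega(u)}u\le\omega_*(t)\le\lceil t/s\rceil\,\omega(s),\qquad \Omega_*(t)\le t\omega_*(t)\le2\Omega_*(t).\tag{3}$$
The last inequality follows by integrating $\omega_*(t)\le\omega_*(u)+\omega_*(t-u)$ over $[0,t]$. The others are immediate.

We first integrate the submonotonicity inequality without changing the modulus. The penalization scheme is the one used by Bernard & Thibault (2004) and Ngai & Théra (2007), with a different radial penalty. That a Fréchet subgradient suffices at the reference point was observed by Rockafellar (2019) for monotone localizations in $\mathbb R^n$.

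**Proposition 2** *If $T_\delta$ is submonotone with modulus $\omega$, then there is $\gamma\in(0,\delta)$ such that*
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\Omega(\|y-x\|)\qquad\big((x,x^*)\in T_\gamma,\ y\in B(\bar x,\gamma)\big).$$

*Proof.* Translating and subtracting an affine function changes the family of localizations only up to mutual inclusion. We may therefore assume that $\bar x=0$, $\bar x^*=0$ and $f(0)=0$.

Put $a=\delta/10$. Choose $0<\rho<\min\{1,\delta\}/2$ such that $\omega(2\rho)\le a$ and $f\ge-a\|\cdot\|$ on $B[0,2\rho]$. Then choose $0<\gamma<\min\{a,\rho/4\}$ so small that
$$4a(t-2\gamma)-a(t+\gamma)-\gamma-\gamma t>0\qquad(\rho/2\le t\le\rho).\tag{4}$$

Let $(x,x^*)\in T_\gamma$ and $F=f-f(x)-\langle x^*,\cdot-x\rangle$. Suppose that $F(y)+\Omega(\|y-x\|)<0$ for some $y\in B(0,\gamma)$. For $0<\varepsilon<\min\{a,\rho\}$, set
$$\psi(t)=\int_0^t\big(\min\{\omega(u+\varepsilon),a\}+\varepsilon\big)\,du+4a(t-2\gamma)_+,\qquad k=\psi(\|\cdot-x\|).$$
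The function $k$ is convex and $6a$-Lipschitz. Fix $\varepsilon$ so small that $F(y)+k(y)<0$.

If $t=\|z-x\|\le\rho$, then $F(z)\ge-a(t+\gamma)-\gamma-\gamma t$. Thus $F+k$ has a finite negative infimum on $B[x,\rho]$, and by (4) it is positive where $t\ge\rho/2$. Let $(z_n,z_n^*-x^*)$ be a stationary sequence for $F+k$ on this ball, and put $t_n=\|z_n-x\|$. Lower semicontinuity at $x$ gives $\liminf t_n>0$.

For large $n$ we have $\|z_n\|<2\rho$, $-2a\rho\le f(z_n)\le\gamma+\gamma\rho$ and $\|z_n^*\|<8a$. Hence $(z_n,z_n^*)\in T_\delta$. Apply (1) with $u=z_n-\beta(z_n-x)$, where $\beta=\varepsilon/\rho$. Since $\beta t_n\le\varepsilon$, we obtain
$$\beta t_n(\omega(t_n)+\varepsilon)\le\psi(t_n)-\psi((1-\beta)t_n)\le-\beta\langle z_n^*-x^*,z_n-x\rangle+o(1)\le\beta t_n\omega(t_n)+o(1).$$
This contradicts $\liminf t_n>0$. ■

Under the hypothesis of Proposition 2, we can normalize further. Keep $\bar x=0$, $\bar x^*=0$, $f(0)=0$, and multiply $f$ and $\omega$ by $4/\gamma$. Choose $0<\rho<\min\{\gamma,1\}$ so that the new modulus satisfies $\omega(2\rho)\le1/10$, and replace it by $\min\{\omega,1/10\}$. This truncation can only decrease $\omega_*$. We arrive at the following situation.

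**(N)** *We have $f(0)=0$, $0\in\partial^Ff(0)$ and $\omega\le1/10$. The localization $T_\rho$ around $(0,0)$, where $0<\rho<1$, is submonotone with modulus $\omega$. Moreover,*
$$f(y)\ge f(z)+\langle z^*,y-z\rangle-\Omega(\|y-z\|)\tag{5}$$
*whenever $y,z\in B[0,\rho]$, $|f(z)|\le\rho$, $z^*\in\partial f(z)$ and $\|z^*\|\le3$.*

Consider the Pasch–Hausdorff envelope of $f$ and the localizations of its Clarke subdifferential:
$$g(w)=\inf_{\|z\|\le\rho}\{f(z)+\|w-z\|\},\qquad S_\delta=\{(x,x^*):\ x^*\in\partial^Cg(x),\ \|x\|<\delta,\ \|x^*\|<\delta\}.$$

**Proposition 3** *Assume (N) and put $\rho_0=\rho/40$. Then $g$ is $1$-Lipschitz on $X$, and $S_\delta=T_\delta$ for $0<\delta\le\rho_0$. For $(x,x^*)\in S_{\rho_0}$ we have $g(x)=f(x)$ and*
$$g(y)\ge g(x)+\langle x^*,y-x\rangle-\Omega(\|y-x\|)\qquad(y\in X).\tag{6}$$

*Proof.* The function $\Omega$ is convex and $\frac1{10}$-Lipschitz. By (5), $f\ge-\|\cdot\|/10$ on $B[0,\rho]$. Therefore $g$ is finite and $1$-Lipschitz, $g(0)=0$, and $g\le f$ on $B[0,\rho]$.

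Let $(x,x^*)\in T_\delta$. For $z\in B[0,\rho]$ and $y\in X$, inequality (5) and the bound $\|x^*\|+\frac1{10}\le1$ give
$$f(z)+\|y-z\|\ge f(x)+\langle x^*,y-x\rangle-\Omega(\|y-x\|).$$
Taking the infimum over $z$ proves $g(x)=f(x)$ and (6). In particular, $x^*\in\partial^Fg(x)\subset\partial^Cg(x)$, so $T_\delta\subset S_\delta$.

For the converse, we first show that
$$g((1-\tau)u+\tau y)\le(1-\tau)f(u)+\tau f(y)+2\tau\Omega(\|y-u\|)\tag{7}$$
for $u,y\in B[0,\rho/10]\cap\operatorname{dom}f$ and $\tau\in[0,1]$. Let $m=(1-\tau)u+\tau y$. The infimum of $f+2\|\cdot-m\|$ on $B[0,\rho]$ is at most $2\|m\|\le\rho/5$. Its minimizing sequences therefore eventually satisfy $\|z_n\|<\rho/4$ and $|f(z_n)|\le\rho$.

Take a stationary sequence and put $d_n=\|z_n-m\|$. Apply (5) at $z_n$ to $u$ and to $y$, and use (2). This gives
$$(1-\tau)f(u)+\tau f(y)\ge f(z_n)+2d_n-\tfrac1{10}d_n-2\tau\Omega(\|y-u\|)-o(1).$$
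Since $f(z_n)+d_n\ge g(m)$, inequality (7) follows.

Now let $(p,p^*)\in S_\delta$, and set
$$M_\varepsilon=\{u\in B[0,\rho]:f(u)+\|u-p\|\le g(p)+\varepsilon\},\qquad d_\varepsilon=\sup_{u\in M_\varepsilon}\|u-p\|,\qquad d=\lim_{\varepsilon\downarrow0}d_\varepsilon.$$
Points of $M_\varepsilon$ satisfy $\frac9{10}\|u\|\le2\|p\|+\varepsilon$, so $M_\varepsilon\subset B[0,\rho/10]$ for small $\varepsilon$. If $\|w-p\|<\varepsilon/3$, every minimizing sequence for $g(w)$ eventually lies in $M_\varepsilon$. Let $u$ in (7) run through such a sequence. The Lipschitz property of $g$ yields
$$g(w+\tau(y-w))\le(1-\tau)g(w)+\tau f(y)+2\tau\Omega(\|y-p\|+d_\varepsilon).$$
Subtract $g(w)$, divide by $\tau$, and let $w\to p$, $\tau\downarrow0$ and then $\varepsilon\downarrow0$. We get
$$\langle p^*,y-p\rangle\le g^\circ(p;y-p)\le f(y)-g(p)+2\Omega(\|y-p\|+d)\qquad(\|y\|\le\rho/10).\tag{8}$$

Choose $u_n\in M_{1/n}$ with $\|u_n-p\|\to d$. With $y=u_n$, inequality (8) gives $-d/2\le-d+2d/5$, so $d=0$. Lower semicontinuity now gives $f(p)=g(p)$, and (8) shows that $p^*\in\partial^Ff(p)\subset\partial f(p)$. Finally, $|f(p)|\le\|p\|<\delta$. Hence $(p,p^*)\in T_\delta$. ■

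## 3. Subdifferential characterization with the optimal modulus

**Theorem 1** *Let $X$ be a Banach space, let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, let $\partial f$ be admissible, and let $\bar x^*\in\partial^Ff(\bar x)$. Suppose that some localization $T_\delta$ is submonotone with modulus $\omega$. Then for every $\varepsilon>0$ there is $\gamma>0$ such that*
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-(1+\varepsilon)\int_0^{\|y-x\|}\omega_*(u)\,du\tag{9}$$
*for all $(x,x^*)\in T_\gamma$ and $y\in B(\bar x,\gamma)$.*

*The estimate is optimal up to the factor $1+\varepsilon$. For every modulus $\omega$ and every unit vector $e\in X$, there is a $C^1$ function $f$ whose derivative is submonotone on $X$ with modulus $\omega$, and which satisfies $f'(0)=0$ and $f(te)=-\Omega_*(t)$ for all $t\ge0$.*

The proof has two stages. Propositions 4–7 give an error of the right order, and Proposition 8 gives the right constant.

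We start with two facts about Lipschitz functions. The first replaces a low path issuing from an almost minimal point by a segment. Its continuation argument is in the spirit of the Tietze–Nakajima theorem on locally convex sets.

**Proposition 4** *Let $G:X\to\mathbb R$ be Lipschitz, let $p,q\in X$ and $b,r,\eta>0$, and let $N$ be an even positive integer with $h:=4N^2\eta\le rb/100$. Assume that:*

(a) *$G(u)\ge G(z)+\langle z^*,u-z\rangle-\eta$ whenever $z\in B[p,(N+2)b]$, $z^*\in\partial^CG(z)$, $\|z^*\|\le2r$ and $\|u-z\|\le5b$;*

(b) *$G\ge G(p)-2\eta$ on $B[p,3b]$;*

(c) *$p$ is joined to $q$ by a continuous path in $B[p,Nb]$ on which $G\le G(p)+h$.*

*Then $G(q)\ge G(p)-h$. Moreover, for $m=(p+q)/2$, every minimizing sequence of $G+r\|\cdot-m\|$ on $B[m,2b]$ satisfies $\limsup\|z_n-m\|\le3h/r$.*

*Proof.* After a dilation and the addition of a constant, we may assume that $b=1$ and $G(p)=0$, so that $r\ge100h$. Put $k_1=r\|\cdot\|$, $k_2=r(\|\cdot\|-1)_+$ and
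$$G_j(w)=\inf_{\|z-w\|\le2}\{G(z)+k_j(z-w)\}\qquad(j=1,2).$$
These functions are Lipschitz, and $G_2\le G_1\le G$. Call a point $w\in B[p,N]$ *flat* if $G_1(w)\le3h$ and $G_2(w)\ge-h$.

*Step 1. If $w$ is flat and $\|a\|\le1$, then*
$$G_j(w+a)+G_j(w-a)\ge2G_j(w)-2\eta\qquad(j=1,2).\tag{10}$$

Choose $z'\in B[w,2]$ with $G(z')+k_1(z'-w)\le4h$. Since $k_1-k_2=r\min\{\|\cdot\|,1\}$, we have $\|z'-w\|\le5h/r\le1/20$. Also $G\ge-h$ on $B[w,1]$. Ekeland's principle on this ball gives a point $z''$ within $1/2$ of $z'$ at which $G$ has a Clarke subgradient of norm at most $10h$. Applying (a) at $z''$, we find that $G\ge-32h$ on $B[w,2]$.

Consequently, $G(z)+k_j(z-w)\ge18h>G_j(w)$ when $3/2\le\|z-w\|\le2$. Proposition 1 thus provides a stationary sequence $(z_n,z_n^*)$ for the infimum $G_j(w)$. For $u\in B[w+a,2]$, add the inequality in (a) at $z_n$ to inequality (1) evaluated at $u-a$. Taking the infimum over $u$ gives
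$$G_j(w+a)\ge G_j(w)+\langle z_n^*,a\rangle-\eta-o(1).$$
Adding the same inequality for $-a$ proves (10).

*Step 2. Continuation along the path.* Let $(q_\tau)_{0\le\tau\le1}$ be the path in (c), and put
$$m_i=p+\tfrac iN(q_\tau-p),\qquad H(\tau)=\max_{0\le i\le N}G_1(m_i).$$
Suppose that $H(\tau)\le3h$. By (b), $-2\eta\le G_2(m_0)\le0$ and $G_2(m_1)\ge-2\eta$. We claim that
$$G_2(m_i)-G_2(m_{i-1})\ge-2i\eta,\qquad G_2(m_i)\ge-i(i+1)\eta\qquad(1\le i\le N).$$
This holds for $i=1$. If it holds for some $i<N$, then $m_i$ is flat, and (10) gives it for $i+1$. So the claim holds, and all the points $m_i$ are flat.

By (10) for $j=1$, the sequence $G_1(m_i)-i(N-i)\eta$ is convex. Its end values are at most $h$, whence $H(\tau)\le h+N^2\eta/4\le2h$.

The continuous function $H$ therefore takes no value in $(2h,3h]$. Since $H(0)\le0$, we get $H(1)\le2h$, and all the points $m_i$ for $\tau=1$ are flat. In particular, $G(q)\ge G_2(q)\ge-h$. A minimizing sequence for $G_1(m)$, where $m=m_{N/2}$, satisfies
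$$r\min\{\|z_n-m\|,1\}\le G_1(m)-G_2(m)+o(1)\le3h+o(1).\qquad\blacksquare$$

The second fact is a variant of the mountain pass theorem of Ambrosetti & Rabinowitz (1973), whose Lipschitz version is due to Chang (1981). We use Ekeland's principle on a space of paths, as in Aubin & Ekeland (1984), with a penalty that keeps the whole path bounded. For a related bounded version, see Schechter (1992).

**Proposition 5** *Let $F:X\to\mathbb R$ be Lipschitz, let $F(y)\le F(x)=0$, and let $r,\varepsilon>0$. For a continuous path $\pi:[0,1]\to X$ from $x$ to $y$, put*
$$c=\max F\circ\pi,\qquad R=\max\|\pi-x\|,\qquad I(\pi)=c+rR,\qquad k=2r(\|\cdot-x\|-R)_+.$$
*There is a path $\pi$, with $I(\pi)$ no larger than for the segment $[x,y]$, such that either $c=0$, or some point $p$ of $\pi$ satisfies $F(p)=c$ and*
$$\|p_1^*+p_2^*\|\le3\varepsilon\quad\text{for some }p_1^*\in\partial^CF(p),\ p_2^*\in\partial k(p).$$

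*Proof.* The functional $I$ is continuous and nonnegative on the complete space of paths from $x$ to $y$. Ekeland's principle, started at the segment, gives a path $\pi$ with the required bound such that
$$I(\pi')\ge I(\pi)-\varepsilon\|\pi'-\pi\|_\infty\quad\text{for all paths }\pi'\text{ from }x\text{ to }y.\tag{11}$$
Suppose that $c>0$ and that there is no point $p$ as stated. Write $\nu=\|\cdot-x\|$. The set $Z=\{\tau:F(\pi(\tau))=c\}$ is a compact subset of $(0,1)$.

For $\tau\in Z$ and $p=\pi(\tau)$, weak\* separation gives a unit vector $e$ with
$$F^\circ(p;e)+k'(p;e)<-3\varepsilon.$$
Here $k'(p;e)=0$ if $\nu(p)<R$, and $k'(p;e)=2r(\nu^\circ(p;e))_+$ if $\nu(p)=R$. Set
$$v_\tau=\frac{3\varepsilon}{3\varepsilon+k'(p;e)}\,e.$$
Then $\|v_\tau\|\le1$ and
$$F^\circ(p;v_\tau)<-3\varepsilon,\qquad\text{and either}\quad\nu(p)<R\quad\text{or}\quad r\nu^\circ(p;v_\tau)<3\varepsilon/2.$$
By upper semicontinuity, these relations persist at $\pi(\tau')$ for $\tau'$ in an open interval around $\tau$ contained in $(0,1)$.

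Cover $Z$ by finitely many such intervals. Take continuous functions $\chi_i\ge0$ supported in them, with $\sum\chi_i\le1$ everywhere and $\sum\chi_i=1$ on $Z$. The field $v=\sum\chi_iv_{\tau_i}$ vanishes at $0$ and $1$, and $\|v\|_\infty\le1$. By sublinearity, $F^\circ(\pi;v)\le-3\varepsilon$ on $Z$, and $r\nu^\circ(\pi;v)\le3\varepsilon/2$ wherever $\nu\circ\pi=R$.

For any Lipschitz function $\Psi$, extracting a convergent sequence of maximizing parameters shows that
$$\limsup_{\lambda\downarrow0}\frac{\max\Psi\circ(\pi+\lambda v)-\max\Psi\circ\pi}{\lambda}\le\sup\{\Psi^\circ(\pi(\tau);v(\tau)):\tau\text{ maximizes }\Psi\circ\pi\}.$$
Applying this to $F$ and to $\nu$ gives
$$\limsup_{\lambda\downarrow0}\frac{I(\pi+\lambda v)-I(\pi)}\lambda\le-\frac{3\varepsilon}2,$$
which contradicts (11). ■

In Propositions 6–8 we assume (N) and use $g$, $S_\delta$ and $\rho_0$ from Section 2. Let $P(\delta,\ell,\eta)$ denote the statement
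$$g(y)\ge g(x)+\langle x^*,y-x\rangle-\eta\qquad\text{for }(x,x^*)\in S_\delta,\ \|y-x\|\le\ell.$$
The next result nearly doubles the scale $\ell$, multiplies the error by exactly four, and shrinks the localization only slightly.

**Proposition 6** *Let $0<\delta\le1$, $0<r\le1/25$, $0<\ell\le r^2$ and $0<\eta\le10^{-5}r^4\ell$. Then $P(\delta+10r,\ell,\eta)$ implies $P(\delta,2(1-r)\ell,4\eta)$.*

*Proof.* Let $(x,x^*)\in S_\delta$ and $F=g-g(x)-\langle x^*,\cdot-x\rangle$. This function is $2$-Lipschitz, and
$$F(u)\ge F(z)+\langle z^*,u-z\rangle-\eta\tag{12}$$
whenever $\|z-x\|\le10r$, $z^*\in\partial^CF(z)$, $\|z^*\|\le10r$ and $\|u-z\|\le\ell$. In particular, $F\ge-\eta$ on $B[x,\ell]$. Let $\|y-x\|\le2(1-r)\ell$. We must show that $F(y)\ge-4\eta$, so we may assume $F(y)\le0$.

Apply Proposition 5 with $3\varepsilon=\eta/\ell$. The segment has $I\le2\ell+2r\ell\le3\ell$, so the resulting path $\pi$ has $R\le3\ell/r$. Put $b=\ell/5$, choose an even integer $N\in[30/r,32/r]$, and let $h=4N^2\eta$. Then
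$$2R\le Nb,\qquad R+(N+2)b\le\frac{10\ell}r\le10r,\qquad h\le\frac{r^2\ell}{20}\le\frac{rb}{100}.\tag{13}$$

We claim that $c\le h$. If $c>0$, take the point $p$ from Proposition 5. We check the hypotheses of Proposition 4 for $G=F+k$, this point $p$, and $q=x$.

* A Clarke subgradient of $G$ of norm at most $2r$ is the sum of a subgradient of $k$ and a Clarke subgradient of $F$ of norm at most $4r$. So (a) follows from (12), (13) and the convexity of $k$.
* The same argument, applied to $p_1^*$ and $p_2^*$, gives $G\ge G(p)-3\varepsilon\ell-\eta=G(p)-2\eta$ on $B[p,\ell]$. This proves (b).
* The path $\pi$ lies in $B[p,2R]$, and $G=F\le c=G(p)$ on it. This proves (c).

Hence $0=G(x)\ge c-h$, as claimed.

We can now apply Proposition 4 again, with $G=F$, $p=x$ and $q=y$. Let $m=(x+y)/2$. Since $3h/r<r\ell<2b$, there is a stationary sequence $(z_n,z_n^*)$ for $F+r\|\cdot-m\|$ on $B[m,2b]$, and $\|z_n-m\|\le r\ell$ for large $n$. Both $x$ and $y$ are then within $\ell$ of $z_n$. By (12) and (2),
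$$F(y)=F(x)+F(y)\ge2F(z_n)+2\langle z_n^*,m-z_n\rangle-2\eta\ge-4\eta-o(1).\qquad\blacksquare$$

**Proposition 7** *Put $\rho_1=\rho_0/2$. There is $t_0>0$ such that $P(\rho_1,t,16t\omega_*(t))$ holds for all $t\in(0,t_0]$.*

*Proof.* Fix $t>0$ and put $\kappa_0=\inf_{0<s\le t}\omega(s)/s$. Let $\kappa\in(\kappa_0,\kappa_0+1)$, and choose $s\in(0,t]$ with $\omega(s)\le\kappa s$. By (6), $P(\rho_0,s,\kappa s^2)$ holds. Let $n$ be the integer with $2t\le2^ns<4t$, and define
$$r_j=\big(2\cdot10^5(\kappa+1)2^js\big)^{1/4},\qquad\eta_j=4^j\kappa s^2,\qquad\ell_0=s,\qquad\ell_{j+1}=2(1-r_j)\ell_j.$$

The numbers $r_j$ form a geometric progression, and $(\kappa+1)t\le\omega(t)+2t$. Hence
$$\sum_{j<n}r_j\le C(\omega(t)+2t)^{1/4}$$
with an absolute constant $C$. Choose $t_0$ so that the right side is at most $\rho_0/20$ for $t\le t_0$. This choice does not depend on $s$ or $\kappa$.

For such $t$, we have $\prod_{j<n}(1-r_j)\ge1/2$, so $2^{j-1}s\le\ell_j\le2^js$ for $j\le n$. For $j<n$ it follows that
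$$r_j\le1/25,\qquad\ell_j\le r_j^4\le r_j^2,\qquad\eta_j/\ell_j\le2\kappa2^js\le10^{-5}r_j^4.$$
We may therefore apply Proposition 6 $n$ times. The radius of the localization decreases in total by at most $\rho_0/2$, and we obtain $P(\rho_1,\ell_n,\eta_n)$. Here $\ell_n\ge t$ and $\eta_n\le16\kappa t^2$. Let $\kappa\downarrow\kappa_0$ and use $\kappa_0t\le\omega_*(t)$ from (3). ■

To obtain the sharp constant, let $\sigma_\delta(t)$ be the least $\sigma\ge0$ such that $\langle x^*-y^*,x-y\rangle\ge-\sigma\|x-y\|$ for all pairs in $S_\delta$ with $\|x-y\|\le t$. It is nondecreasing in $\delta$ and in $t$. By (N) and Propositions 3 and 7,
$$\sigma_{\rho_1}(t)\le\omega(t)\quad(t>0),\qquad\sigma_{\rho_1}(t)\le32\omega_*(t)\quad(0<t\le t_0).\tag{14}$$
The following approximate subadditivity replaces the subdivision of a segment.

**Proposition 8** *Let $a_1,a_2,\delta,\lambda>0$ and $t=a_1+a_2$. Suppose that $3t\le t_0$, $\lambda^2\ge400\omega_*(t)+t$ and $\delta+2\lambda\le\rho_1$. Then*
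$$\sigma_\delta(t)\le\sigma_{\delta+2\lambda}((1+\lambda)a_1)+\sigma_{\delta+2\lambda}((1+\lambda)a_2).$$

*Proof.* Note that $t\le\lambda<1$. Let $(x,x^*),(y,y^*)\in S_\delta$ with $0<\|y-x\|\le t$, and put $e=(y-x)/\|y-x\|$. We need a lower bound for $\langle y^*-x^*,e\rangle$, and may assume that this number is negative. With $\alpha=a_1/t$, set
$$m=(1-\alpha)x+\alpha y,\qquad m^*=(1-\alpha)x^*+\alpha y^*,\qquad s_1=\|m-x\|\le a_1,\qquad s_2=\|y-m\|\le a_2,$$
$$F=g-(1-\alpha)g(x)-\alpha g(y)-\langle m^*,\cdot-m\rangle.$$

Apply Proposition 7 at scale $3t$, at $x$ and at $y$. For $z\in B[m,2t]$, this gives
$$F(z)\ge\alpha(1-\alpha)\langle x^*-y^*,y-x\rangle-144t\omega_*(t)\ge-\lambda t/2.$$
Since $(1-\alpha)F(x)+\alpha F(y)=0$, the infimum of $F+\lambda\|\cdot-m\|$ on $B[m,2t]$ is at most $\lambda t$. Its minimizing sequences thus satisfy $\limsup\|z_n-m\|\le3t/2$. Take a stationary sequence $(z_n,z_n^*-m^*)$ and put $d_n=\|z_n-m\|$. Then $(z_n,z_n^*)\in S_{\delta+2\lambda}$ for large $n$.

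The choice of $m^*$ gives the identity
$$\frac{\langle z_n^*-x^*,z_n-x\rangle}{s_1}+\frac{\langle z_n^*-y^*,z_n-y\rangle}{s_2}=\langle y^*-x^*,e\rangle+\Big(\frac1{s_1}+\frac1{s_2}\Big)\langle z_n^*-m^*,z_n-m\rangle.$$
Suppose that the two numerators on the left are at least $-\theta_1(s_1+d_n)$ and $-\theta_2(s_2+d_n)$, respectively. Then (2) yields
$$\langle y^*-x^*,e\rangle\ge-\theta_1-\theta_2+\sum_{i=1}^2(\lambda-\theta_i)\frac{d_n}{s_i}-o(1).\tag{15}$$

By (14), $\sigma_{\rho_1}(3t)\le96\omega_*(t)\le\lambda^2/4$. So we may first take $\theta_1=\theta_2=\lambda^2/4$. The left side of (15) is negative, and we get $\limsup d_n/s_i\le2\lambda/3$. Thus $s_i+d_n\le(1+\lambda)a_i$ for large $n$.

We may now take $\theta_i=\sigma_{\delta+2\lambda}((1+\lambda)a_i)$. These numbers are at most $\lambda^2/4\le\lambda$, so (15) gives $\langle y^*-x^*,e\rangle\ge-\theta_1-\theta_2$. ■

*Proof of Theorem 1.* We may assume (N). To a finite family of positive numbers $t_1,\dots,t_n$, associate
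$$L=\sum t_i,\qquad W=\sum\omega(t_i),\qquad\lambda=20\sqrt{W+L}.$$
We prove by induction on $n$ that
$$\sigma_{\rho_1-12\lambda}\big((1-12\lambda)L\big)\le W\qquad\text{provided that }3L\le t_0\text{ and }12\lambda\le\rho_1/2.\tag{16}$$
For $n=1$ this follows from (14).

Let $n\ge2$, and give $t_i$ the weight $\omega(t_i)+t_i$. The family can be split into two nonempty groups, each of which is a singleton or carries at most two thirds of the total weight. Indeed, if one member carries at least a third, separate it from the rest. Otherwise, collect members until their weight first reaches a third.

Let $L_j,W_j,\lambda_j$, for $j=1,2$, be the quantities associated with these groups. Since $\omega_*(L)\le W$, Proposition 8 applies with $a_j=(1-12\lambda)L_j$ and gives
$$\sigma_{\rho_1-12\lambda}\big((1-12\lambda)L\big)\le\sum_{j=1}^2\sigma_{\rho_1-10\lambda}\big((1-11\lambda)L_j\big).$$
If group $j$ is a singleton, its term is at most $W_j$ by (14). Otherwise $12\lambda_j\le12\sqrt{2/3}\,\lambda\le10\lambda$, and its term is at most $W_j$ by induction and the monotonicity of $\sigma$. This proves (16).

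Fix $\varepsilon\in(0,1)$. To compute $\omega_*((1+\varepsilon)t)$, it suffices to use families with $L=(1+\varepsilon)t$ and $W\le\omega(2t)$. For these, $\lambda\le20\sqrt{\omega(2t)+2t}$. If $t$ is small, they all satisfy the conditions in (16), as well as $(1-12\lambda)L\ge t$. Therefore
$$\sigma_{\rho_1/2}(t)\le\omega_*((1+\varepsilon)t)\qquad\text{for all small }t.$$

By Proposition 3, some localization of $\partial f$ is thus submonotone with modulus $\omega_*((1+\varepsilon)\,\cdot)$. Proposition 2 gives the subgradient inequality with error
$$\int_0^t\omega_*((1+\varepsilon)u)\,du\le\Omega_*(t)+\varepsilon t\,\omega_*(2t)\le(1+4\varepsilon)\Omega_*(t),\qquad t=\|y-x\|,$$
where we used subadditivity and (3). As $\varepsilon$ is arbitrary, (9) follows.

For optimality, choose $e^*$ with $\|e^*\|=\langle e^*,e\rangle=1$, and put
$$f(x)=-\Omega_*(\langle e^*,x\rangle_+).\tag{17}$$
Then $f'(x)=-\omega_*(\langle e^*,x\rangle_+)e^*$, so $\|f'(x)-f'(y)\|\le\omega(\|x-y\|)$. This function has all the stated properties. ■

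We now return to the classes of Ngai & Théra (2007). For $\varphi\in\mathcal C$, put $\varphi_*(0)=0$ and
$$\varphi_*(t)=t^2\inf_{0<s\le t}\frac{\varphi(s)}{s^2}\le\varphi(t)\qquad(t>0).$$

**Corollary 1** *Let $X$ be Asplund, let $\partial f=\partial^Ff$, $\bar x^*\in\partial^Ff(\bar x)$ and $\varphi\in\mathcal C$. The following are equivalent:*

(i) *$f$ is φ-regular at $\bar x$ with respect to $\bar x^*$;*

(ii) *some localization $T_\delta$ is φ-submonotone;*

(iii) *there are $C,\gamma>0$ such that $f(y)\ge f(x)+\langle x^*,y-x\rangle-C\varphi_*(\|y-x\|)$ for $(x,x^*)\in T_\gamma$ and $y\in B(\bar x,\gamma)$.*

*Moreover, let $\psi\in\mathcal C$. Then φ-regularity implies ψ-regularity, for all $f$, $\bar x$ and $\bar x^*$, if and only if $\varphi_*(t)\le\psi(ct)$ for some $c>0$ and all small $t$.*

*Proof.* Every member of $\mathcal C$ satisfies $C\varphi(t)\le\varphi(Ct)$ for $C\ge1$. This gives (iii)⇒(i) and, after adding two subgradient inequalities, (i)⇒(ii).

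Assume (ii), with a constant $c\ge1$. Then $T_\delta$ is submonotone with modulus $\omega(u)=\varphi(cu)/u$. By (3),
$$\Omega_*(t)\le2t^2\inf_{0<s\le t}\frac{\varphi(cs)}{s^2}\le2c^2\varphi_*(t).$$
Theorem 1 gives (iii).

The sufficiency in the last assertion follows from (iii). For the necessity, take (17) with $\omega(u)=\varphi(u)/u$. This function satisfies (ii) at $(0,0)$, so it is φ-regular there. If it is ψ-regular, then (3) gives $\varphi_*(t)\le2\Omega_*(t)\le2\psi(ct)\le\psi(2ct)$ for some $c>0$ and all small $t$. ■

**Corollary 2** *Under the assumptions of Theorem 1, suppose that $\kappa=\liminf_{t\downarrow0}\omega(t)/t$ is finite. Then for every $\varepsilon>0$ there is $\gamma>0$ such that*
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-(1+\varepsilon)\frac\kappa2\|y-x\|^2\qquad\big((x,x^*)\in T_\gamma,\ y\in B(\bar x,\gamma)\big).$$
*In particular, φ-regularity at $\bar x$ with respect to $\bar x^*$ implies prox-regularity there if $\liminf_{t\downarrow0}\varphi(t)/t^2<\infty$. If this lower limit is zero, the localized subgradient inequality holds without error.*

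*Proof.* Letting $s\downarrow0$ along a suitable sequence in (3) gives $\omega_*(t)\le\kappa t$. Now apply Theorem 1. ■

**Remark 1** The inequality without error is the subgradient form of variational convexity (Rockafellar, 2019). Thus the gauges $t^q$, $q>2$, all define this same class.

Corollary 2 also covers very irregular moduli. Let $t_1=1$ and $t_{n+1}=t_n\exp(-t_n^{-2})$. Put $\omega=t_n^2$ on $(t_{n+1},t_n]$ and $\omega=1$ on $(1,\infty)$. Then $\int_0^1\omega(t)t^{-1}dt=\infty$, so $\omega$ is not $O(t^\alpha)$ for any $\alpha>0$. Nevertheless $\kappa=0$, and the error vanishes.

**Remark 2** The factor $1+\varepsilon$ in (9) can be omitted when $\omega$ is subadditive, by Proposition 2, and trivially when $\omega_*=0$. We do not know whether it can always be omitted.

The assumption $\bar x^*\in\partial^Ff(\bar x)$ cannot be weakened to $\bar x^*\in\partial f(\bar x)$. For $f(x)=-\sqrt{x_+}$ on $\mathbb R$, small localizations of the limiting subdifferential around $(0,0)$ are monotone, but $0$ is not a local minimizer.

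## 4. Moreau envelopes of φ-regular functions

In this section, $X$ is a Hilbert space and $\partial f=\partial^Ff$. We call $f$ *prox-bounded* if $f+M\|\cdot\|^2$ is bounded below for some $M>0$. Consider the envelopes
$$e_t(w)=\inf_{x\in X}\Big\{f(x)-\langle\bar x^*,x\rangle+\frac t2\|x-w\|^2\Big\}.$$

The following result is known. If $f$ is prox-bounded and prox-regular at $\bar x$ with respect to $\bar x^*$, then, for every sufficiently large $t$, the function $e_t$ is $C^1$ on a neighborhood of $\bar x$ (Poliquin & Rockafellar, 1996, in $\mathbb R^n$; Bernard & Thibault, 2005). The version for φ-regular functions in Ngai & Théra (2007, Theorem 5) requires $\varphi(t)=O(t^2)$ for this kernel. Corollary 2 leads to the exact condition on $\varphi$.

**Theorem 2** *Let $X\ne\{0\}$ be a Hilbert space and let $\varphi\in\mathcal C$. The following are equivalent:*

(i) *$\liminf_{s\downarrow0}\varphi(s)/s^2<\infty$;*

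(ii) *whenever a lower semicontinuous prox-bounded function $f$ is φ-regular at $\bar x$ with respect to $\bar x^*\in\partial^Ff(\bar x)$, each envelope $e_t$ with $t$ sufficiently large is $C^1$ on a neighborhood of $\bar x$.*

*Proof.* Under (i), Corollary 2 shows that $f$ is prox-regular, and the result recalled above gives (ii).

Suppose that (i) fails. Take $\omega(s)=\varphi(s)/s$ and a unit vector $v$, and put
$$f(x)=-\tfrac12\Omega_*(|\langle v,x\rangle|).$$
This function is $C^1$, with $f'(0)=0$ and $\|f'(x)-f'(y)\|\le\omega(\|x-y\|)$. By Corollary 1, it is φ-regular at $0$ with respect to $0$. It is prox-bounded because $\omega_*(s)\le(s+1)\omega(1)$.

For large $t$ and real $\xi$,
$$e_t(\xi v)=\min_{s\in\mathbb R}\Big\{-\tfrac12\Omega_*(|s|)+\tfrac t2(s-\xi)^2\Big\}.$$
By (3), $\Omega_*(s)/s^2\to\infty$ as $s\downarrow0$. The minimum for $\xi=0$ is therefore negative, and it is attained at two points $\pm s_t$ with $s_t>0$. Consequently,
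$$e_t(\xi v)\le e_t(0)-ts_t|\xi|+\tfrac t2\xi^2.$$
So $e_t$ is not differentiable at $0$, and (ii) fails. ■
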